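# Fully asymmetric kinetic Ising models with extended context can remember a prompt for exponentially long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavatone-Veth and Pehlevan proposed disordered kinetic spin models with extended context as toy autoregressive sequence generators. The couplings are Gaussian, centered and fully asymmetric, which suggests a single statistical steady state. We prove that for Ising spins this can fail, and we locate the threshold for the class of models. Normalize the covariance of the couplings across lags so that the variance of a local field is at most $\beta^2$. If $\beta<1$, the two-point function approaches one stationary limit, whatever the prompt. For every $\beta>1$ and every $M$, we construct a translation-invariant lag covariance, with context length polynomial in $M$, that supports $M$ phases. A prompt that repeats a random block with one of $M$ prescribed large coprime periods produces a sequence that keeps this rhythm for a time exponential in the dimension $N$. The mixing time is therefore exponential, although two continuations of one prompt have vanishing overlap. To prove this, we show that the dynamical mean-field equations hold for exponentially long times for every lag covariance and every positive temperature. All results take $N\to\infty$ at fixed context length, with prompts independent of the couplings.

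## I. Introduction

An autoregressive model generates a token $s_t$ from the $K$ tokens before it. After $K$ steps the prompt has left the context window. Any later influence of the prompt must be carried by the model's own output. A poem, for example, can keep the meter of its first line long after the words of that line are out of view.

Zavatone-Veth and Pehlevan [1] introduced a solvable family of autoregressive models, intended as teachers in studies of learning. Each lag has a random coupling matrix, and correlations between these matrices tune the temporal statistics. They derived a dynamical mean-field theory (DMFT) on bounded time intervals, and solved its stationary version for Gaussian and spherical spins. For Ising spins the equations are nonlinear, and they integrated them numerically.

Does such a teacher define one long-run data distribution, or can the prompt choose among several? We show that in the Ising model the prompt can choose among arbitrarily many, and that the choice persists for $e^{\kappa N}$ steps with $\kappa>0$ (Theorem 3). In the normalization of Section III, this happens for suitable lag correlations at every inverse temperature $\beta>1$. For $\beta<1$ the two-point function always forgets the prompt (Theorem 2). Both results rest on a proof that the DMFT remains valid for exponentially long times (Theorem 1). Throughout, $K$ is fixed as $N\to\infty$, and the prompt is independent of the couplings.

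## II. Inspiration: forgetting in fully asymmetric networks

For $K=1$ the model is the fully asymmetric kinetic Sherrington–Kirkpatrick model. Its mean-field theory has no spin-glass phase at positive temperature [2–4]. When the couplings are centered and there is no external field, it predicts a single disordered steady state.

Known ways of obtaining several long-lived states in random networks add an ingredient. One can make the units bistable [5], or write patterns into the couplings, as in the recent nonreciprocal associative memory of [6]. The closest precedent we know is due to van Meegen, Kühn and Helias [7]. By field-theoretic arguments and simulations, they found that a silent and an active state can coexist when the gain function is expansive. For the usual saturating sigmoids they found a single solution. Resonant units are also known to shape the spectrum of a chaotic network [8].

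Here the nonlinearity is $\tanh$, the couplings are centered, and no patterns are stored. The phases differ in their temporal correlations. To our knowledge, this is the first proof of exponentially slow mixing for a spin system with dense, centered, fully asymmetric Gaussian couplings.

Rigorous DMFT on bounded time intervals goes back to [9, 10]; see [11] for a recent quantitative result. A bounded interval cannot establish an exponential lifetime, since at late times the context depends on the couplings. We handle this dependence with an extended-context version of the single-instance equations of Mézard and Sakellariou [12], which we prove uniformly over all contexts.

## III. Construction of the model

Tokens lie in $\{-1,+1\}^N$, and the prompt is $s_{1-K},\dots,s_0$. Given the past, the spins of $s_t$ are independent, with

$$
\mathbb P(s_{t,i}=\pm1\mid\text{past})=\sigma(\pm h_{t,i}),\qquad \sigma(u)=\frac{e^u}{2\cosh u},\qquad h_t=-\beta\sum_{k=1}^K J_k s_{t-k}.
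$$

The couplings are centered and jointly Gaussian, with

$$
\mathbb E[(J_k)_{ij}(J_{k'})_{i'j'}]=\frac1N\delta_{ii'}\delta_{jj'}\Gamma_{k,k'} .
$$

Only the product $\beta^2\Gamma$ matters. We fix the scale by requiring that

$$
\sum_{k,k'}\Gamma_{k,k'}X_{k,k'}\le\max_k X_{k,k}\quad\text{for every positive semidefinite }X. \tag{1}
$$

This says that no fixed context of real vectors of length $\sqrt N$ produces a local field of variance above $\beta^2$. It holds if $\Gamma\preceq I/K$.

For vectors we write $(y,y')=y\cdot y'/N$ and $\|y\|^2=(y,y)$. Matrix norms are operator norms. Our observable is the two-point function of a single generated sequence,

$$
C^N_{t,t'}=(s_t,s_{t'}).
$$

"With high probability" means with probability tending to one as $N\to\infty$.

## IV. Dynamical mean-field theory at long times

For a kernel $C$ and $t,t'\ge1$, put

$$
(\mathcal TC)_{t,t'}=\beta^2\sum_{k,k'=1}^K\Gamma_{k,k'}C_{t-k,t'-k'} .
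$$

If $C$ is positive semidefinite with unit diagonal, define

$$
\mathcal M(C)_{t,t'}=\mathbb E_{h\sim\mathcal N(0,\mathcal TC)}[\tanh h_t\tanh h_{t'}]
$$

for distinct $t,t'\ge1$. Let $\mathcal M(C)$ equal $1$ on the diagonal, $C$ on the prompt, and $0$ between the prompt and later times. The DMFT of [1] is the equation $C=\mathcal M(C)$. A *stationary solution* is a solution $C_{t,t'}=c_{t-t'}$ on all of $\mathbb Z$, with no prompt.

**Theorem 1.** *Fix $K$, $\Gamma$ and $0<\beta<\infty$. There are $B,\lambda>0$, and for each $\epsilon>0$ a $\kappa>0$, with the following property. For any prompt independent of the couplings, with high probability, for all $1\le t\le e^{\kappa N}$ and $1-K\le t'\le t$:*

1. $|C^N_{t,t'}-\mathcal M(C^N)_{t,t'}|\le\epsilon$;
2. $|C^N_{t,t'}|\le Be^{-\lambda(t-t')}+\epsilon$;
3. $|(s_t,s'_t)|\le Be^{-\lambda t}+\epsilon$, *where $s'$ is a second continuation of the same prompt, with the same couplings and independent sampling noise.*

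The proof is in Appendices A and B. It does not assume that the DMFT has a unique or a stable solution. Items 2 and 3 exclude frozen order on this time scale: the tokens themselves are always forgotten.

## V. Does the model remember its prompt?

### A. Warm-up: high temperature

**Theorem 2.** *Assume (1) and $\beta<1$. The DMFT has exactly one stationary solution $c$. For each $\epsilon>0$ there are $t_0$ and $\kappa>0$ such that, for any prompt independent of the couplings, with high probability*

$$
|C^N_{t,t'}-c_{t-t'}|\le\epsilon\qquad\text{for all }t_0\le t,t'\le e^{\kappa N}.
$$

This follows from a contraction argument, given in Appendix C.

### B. Engineering weight correlations to store several rhythms

Fix a smooth, even, nonnegative function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and a nonnegative Fourier transform. The normalized self-convolution of a bump function will do. Given pairwise coprime periods $p_1,\dots,p_M$, set $\Lambda=\max_jp_j^2$ and

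$$
G(\tau)=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,\psi(\Lambda\theta)e^{-i\tau\theta},\qquad g_p(\tau)=p\,\mathbf 1\{p\mid\tau\}\,G(\tau).
$$

We choose the translation-invariant lag covariance

$$
\Gamma_{k,k'}=\frac{g(k-k')}{K},\qquad g=G+\sum_{j=1}^M(g_{p_j}-G). \tag{2}
$$

The Fourier transform of $g$ consists of $M$ combs. The $j$th comb has a narrow tooth of height one at every multiple of $2\pi/p_j$.

A prompt *has rhythm $p$* if it is independent of the couplings and its overlaps converge in probability to $\mathbf 1\{p\mid t-t'\}$. An example is a block of $p$ uniformly random tokens, repeated periodically.

**Theorem 3.** *For every $\beta_0>1$ there is $c_*>0$, and for every $\epsilon>0$ a constant $B=B(\beta_0,\epsilon)$, with the following property. Let $M\ge2$, let $p_1,\dots,p_M\ge BM$ be pairwise coprime, and let $K\ge BM\max_jp_j^2$. Then (2) is a covariance matrix satisfying (1). For every finite $\beta\ge\beta_0$ there is $\kappa>0$ such that the following hold for each $j$.*

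*(a) From a prompt of rhythm $p_j$, with high probability, for all $1\le t,t'\le e^{\kappa N}$,*

$$
C^N_{t,t+p_j}\ge c_*,\qquad\text{and}\qquad |C^N_{t,t'}|\le\epsilon\ \text{ whenever }p_j\nmid t-t' .
$$

*(b) The DMFT has a stationary solution with $c_{p_j}\ge c_*$ and with $|c_\tau|\le\epsilon$ whenever $p_j\nmid\tau$.*

From now on take $\epsilon<c_*$. The $M$ phases are then distinct, because $p_j\nmid p_l$ for $l\ne j$, and the phase can be read from the current context. Choosing the first $M$ primes above $BM$ gives $K=O(M^3\log^2M)$. Together, Theorems 2 and 3 show that $\beta=1$ is the exact threshold for the class (1).

The proof is in Appendix D, and its idea is as follows. In phase $j$ the spectrum of the local field lies on the $j$th comb. The centers of its teeth form a group, so the cubic part of $\tanh$ returns power to that comb. Power that is spread evenly over cosets of this group reaches the other combs only in a fraction $M/p_j$. The occupied comb thus receives linear and nonlinear gain, while its rivals receive essentially only linear gain. The total power is fixed, so the rivals cannot grow.

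### C. Slow mixing and nonstationary phases

**Corollary.** *In the setting of Theorem 3, with high probability over the couplings, the Markov chain on contexts has total-variation mixing time $e^{\Theta(N)}$.*

*Proof.* At time $t=\lfloor e^{\kappa N}\rfloor$, consider the event $(s_t,s_{t-p_1})\ge c_*$. By Theorem 3 and Markov's inequality, for typical couplings it has probability above $0.9$ from rhythm $p_1$ and below $0.1$ from rhythm $p_2$. This gives the lower bound.

For the upper bound, with high probability $\beta\sum_k\|J_k\|\le R$ for a constant $R$. Every token then has conditional probability at least $2^{-N}e^{-2RN}$, and Doeblin's argument applies to $K$ steps of the chain. ∎

The statistics also need not become stationary on this time scale. Dilate the lags by an integer $d$, setting $\Gamma'_{dk,dk'}=\Gamma_{k,k'}$ and all other entries to zero. Then (1) still holds. The $d$ residue classes of time evolve as separate copies of the original model, and each can be given its own rhythm. This yields $M^d$ phases with context length $dK$. Their two-point functions are not translation invariant unless all the rhythms agree.

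### D. Do we need Ising spins and correlated weights?

If $\Gamma$ is diagonal, the field variance is constant. The correlation coefficient $\rho$ of two distinct fields is then an average of earlier off-diagonal entries of $C$. By (3) below, $|C_{t,t'}|\le|\rho|\,\mathbb E\tanh^2h_t$, so all off-diagonal DMFT correlations die out.

For Gaussian and spherical spins, the stationary equation of [1] says that the spectral measure $\pi$ satisfies

$$
(q^2-s(\theta))\,\pi(d\theta)=q\,\frac{d\theta}{2\pi},\qquad s(\theta)=\beta^2\sum_{k,k'}\Gamma_{k,k'}e^{i(k-k')\theta}\ge0 .
$$

A finite positive solution requires $q^2>\max s$, and its mass is strictly decreasing in $q>0$. The Gaussian model fixes $q=1$, and the spherical model fixes the mass. Each therefore has at most one stationary solution. Among the models of [1], coexisting stationary solutions require both Ising spins and correlations across lags.

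## VI. Conclusions

An autoregressive Ising model with centered, fully asymmetric couplings can keep the rhythm of a prompt for exponentially many steps, while forgetting its tokens exponentially fast. This matters when the model serves as a teacher. For the covariances (2), averaging along one sequence of subexponential length does not reproduce the average over prompts. The distribution of prompts is part of the data model.

Our threshold concerns the class (1). We have not found the transition point of a given $\Gamma$, nor treated $\beta=1$. We have also not shown that the dynamics within a phase converge to the stationary solution in Theorem 3(b).

## Appendix A: Mean-field equations from an arbitrary context

Write $W_k=-\beta J_k$, and fix $R\ge1$ such that $\sum_k\|W_k\|\le R$ with high probability. In Appendices A–C, constants may depend on $K,\Gamma,\beta$. They do not depend on $N$ or on the context. The constants $B,\lambda$ may change from line to line.

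We use three standard facts.

- **Schur's product theorem.** If $A\succeq0$ and $0\preceq X\preceq X'$, then $0\preceq A\circ X^{\circ r}\preceq A\circ X'^{\circ r}$, where $\circ$ is the entrywise product. The map $\mathcal T$ also preserves $\preceq$.
- **Price's theorem [13].** Along a line of covariance matrices $\Sigma$, the derivative of a Gaussian expectation $\mathbb Ef$ is $\frac12\sum_{a,b}\dot\Sigma_{ab}\,\mathbb E\,\partial_a\partial_bf$. In particular, $\mathcal M(C)_{t,t'}$ is Lipschitz in the entries of $C$ on which it depends, and $|\mathcal M(C)_{t,t'}|\le|(\mathcal TC)_{t,t'}|$ for distinct $t,t'\ge1$.
- **The Hermite expansion.** Let $\xi$ be standard normal and $a_r(\mu,v)=\mathbb E\tanh^{(r)}(\mu+\sqrt v\,\xi)/\sqrt{r!}$. For a centered Gaussian pair $z,z'$ with variances $v,v'$ and covariance $S$,

$$
\operatorname{cov}\big(\tanh(\mu+z),\tanh(\mu'+z')\big)=\sum_{r\ge1}a_r(\mu,v)a_r(\mu',v')S^r. \tag{3}
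$$

Only odd $r$ contribute when $\mu=0$. Parseval's identity for $\tanh'$ and $\tanh''$, both bounded by one, gives

$$
\sum_{r\ge1}a_r(\mu,v)^2S^r\le S,\qquad\sum_{r\ge2}a_r(\mu,v)^2S^r\le S^2\qquad(0\le S\le v). \tag{4}
$$

### 1. Introducing order parameters

To compare continuations, we run the model on a tree. The nodes at times $1-K,\dots,0$ form a path holding a context $x$. Each later node $a$ is sampled from its ancestors $a-1,\dots,a-K$ with independent noise. We call the resulting law, at fixed couplings, $P_x$. The definition of $\mathcal T$ extends to trees through these ancestors.

We define vectors $m_a,\mu_a$, a kernel $V$ and a reference law $\mathbb Q$ by recursion in time. Under $\mathbb Q$, the initial nodes hold $x$ and the sites are independent. Site $i$ draws $z\sim\mathcal N(0,\mathcal TV)$, and then draws its spins independently with probabilities $\sigma(s_{a,i}(\mu_{a,i}+z_a))$. The recursion is closed by

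$$
\mu_a=\sum_kW_km_{a-k},\qquad m_a=\mathbb E_{\mathbb Q}s_a,\qquad V_{a,b}=\mathbb E_{\mathbb Q}(s_a-m_a,\,s_b-m_b).
$$

The first two equations apply to generated nodes. On the initial nodes we make one of two choices.

- In the **quenched system**, $m_a=x_a$. Then $V_{a,b}=0$ if $a$ or $b$ is an initial node.
- In the **annealed system**, $m_a=0$. Then $m=\mu=0$ everywhere, and on a path $V$ solves the DMFT.

In both systems, $m_a$, $\mu_a$ and $v_a=(\mathcal TV)_{a,a}\le\beta^2$ depend only on the time of $a$.

### 2. Averaging over the disorder

Fix a horizon $T$. In the quenched system, take one more vector $y\in\{\pm1\}^N$, and let $\Pi$ project onto the span of $y$ and $m_{1-K},\dots,m_T$. In the annealed system let $\Pi=0$. For a configuration on a tree of depth at most $T$, define

$$
\mathrm{Err}=\max\Big\{\max_{a,b}\big|(s_a-m_a,s_b-m_b)-V_{a,b}\big|,\ \max_a\|\Pi(s_a-m_a)\|\Big\}.
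$$

If $\mathrm{Err}\le\epsilon$, then

$$
|(s_a,s_b)-(m_a,m_b)-V_{a,b}|\le3\epsilon,\qquad |(s_a-m_a,y)|\le\epsilon, \tag{5}
$$

where the second bound concerns the quenched system.

**Lemma 1.** *For each finite tree and each $\epsilon>0$ there is $\kappa>0$ such that the following hold.*

*(a) In the quenched system, with high probability over the couplings, $P_x(\mathrm{Err}>\epsilon)\le e^{-\kappa N}$ simultaneously for all $x$ and $y$.*

*(b) In the annealed system, $\mathbb E\,P_x(\mathrm{Err}>\epsilon)\le e^{-\kappa N}$ for all large $N$ and every $x$.*

*Proof.* (a) We induct on the depth $d$, over all trees of that depth. At depth zero, $\mathrm{Err}=0$. For the inductive step, glue $\nu$ copies of the tree along the initial nodes.

Fix $x,y$, and let $\mathcal H$ be generated by the vectors $W_ky$ and $W_km_t$, $t\le T$. Each $m_t$ is a function of the earlier products $W_km_u$. Successive Gaussian conditioning, as in [14], therefore shows that given $\mathcal H$ the family $(W_k)$ has the law of $(W_k\Pi+\widetilde W_k\Pi^\perp)$, with $\widetilde W$ an independent copy.

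For a fixed configuration $s$, the field at $a$ is then $\mu_a+e_a+\tilde z_a$, where

$$
e_a=\sum_kW_k\Pi(s_{a-k}-m_{a-k}).
$$

The Gaussian part $\tilde z$ is independent across sites. Its covariance is $\mathcal T\widetilde V$, where $\widetilde V_{a,b}=(\Pi^\perp(s_a-m_a),\Pi^\perp(s_b-m_b))$.

The function $f(h)=\prod_a\sigma(s_{a,i}h_a)$ satisfies $|\partial_af|\le2f$ and $|\partial_a\partial_bf|\le4f$. Interpolating the mean and the covariance at each site gives

$$
\log\frac{\mathbb E[P_x(s)\mid\mathcal H]}{\mathbb Q(s)}\le2N\sum_a\|e_a\|+2N\sum_{a,b}\big|(\mathcal T(\widetilde V-V))_{a,b}\big|. \tag{6}
$$

The right side involves only spins at times below $d$. Let $\mathcal E$ be the event that the error on that part of the glued tree is at most $\eta\le1$. On $\mathcal E$, and on the $\mathcal H$-measurable event $\sum_k\|W_k\Pi\|\le R$, the right side is at most $B_\nu\eta N$ for a constant $B_\nu\ge1$.

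Let $\mathcal B$ be the event that all $\nu$ copies have error above $\epsilon$. By induction on time, $V$ vanishes between different copies, so the copies are independent under $\mathbb Q$. Apply Hoeffding's inequality to each overlap and to each direction in an orthonormal basis of the range of $\Pi$. This gives $\mathbb Q(\mathcal B)\le e^{-\kappa_0\nu N}$ for large $N$, with $\kappa_0>0$ independent of $\nu$.

Choose $\nu$ with $\kappa_0\nu\ge K+4$, and then $\eta=1/B_\nu$. By (6),

$$
\mathbb E\Big[P_x(\mathcal B\cap\mathcal E)\,\mathbf 1\Big\{\sum_k\|W_k\|\le R\Big\}\Big]\le e^{-(K+3)N}.
$$

There are $2^{(K+1)N}$ pairs $x,y$. By Markov's inequality and a union bound, with high probability $P_x(\mathcal B\cap\mathcal E)\le e^{-N}$ for all of them. The copies are also independent under $P_x$, so

$$
P_x(\mathrm{Err}>\epsilon)^\nu=P_x(\mathcal B)\le e^{-N}+P_x(\mathcal E^c).
$$

The last term is exponentially small by the inductive hypothesis.

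(b) Use the same induction with $\nu=1$ and no conditioning. Then (6) holds with $e=0$, and

$$
\mathbb E\,P_x(\mathrm{Err}>\epsilon)\le e^{(B_1\eta-\kappa_0)N}+\mathbb E\,P_x(\mathcal E^c).
$$

Take $\eta<\kappa_0/B_1$. ∎

### 3. Decay of correlations

Work on a path, in either system. For $t,t'\ge1$ set

$$
A^{(r)}_{t,t'}=\frac1N\sum_ia_r(\mu_{t,i},v_t)\,a_r(\mu_{t',i},v_{t'}),
$$

and set $A^{(r)}_{t,t'}=0$ otherwise. These kernels are positive semidefinite. Keeping them fixed, define

$$
\Psi(X)=\sum_{r\ge1}A^{(r)}\circ(\mathcal TX)^{\circ r}\quad(0\preceq X\preceq V),\qquad\mathcal L(X)=A^{(1)}\circ\mathcal TX .
$$

Both maps preserve $\preceq$. By (3), $V=\Psi(V)+D$. Here $D$ is the direct sum of the initial block of $V$ and the diagonal matrix with entries $N^{-1}\sum_i\mathbb E\operatorname{sech}^2(\mu_{t,i}+z_t)$, $t\ge1$.

If $\sum_k\|W_k\|\le R$, then $\|\mu_t\|\le R$, so at least half the sites have $|\mu_{t,i}|\le2R$. These diagonal entries are therefore at least some constant $\Delta>0$.

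Let $Q^u_{t,t'}$ be the value of $V$ between time $t$ on one branch and time $t'$ on another, when the branches share their nodes up to time $u\ge0$. Then $Q^u=\Psi(Q^u)+D^{\le u}$, where $D^{\le u}$ retains the entries of $D$ up to time $u$. Induction on time gives $0\preceq Q^u\preceq V$.

Finally, let $I_+$ be the identity on positive times, and put $d_n(t)=\mathcal L^n(I_+)_{t,t}$.

**Lemma 2.** *Suppose $\sum_k\|W_k\|\le R$. In both systems, for every $x$, every $n\ge0$ and all $t\ge u\ge0$,*

$$
d_n(t)\le Be^{-\lambda n},\qquad Q^u_{t,t}\le Be^{-\lambda(t-u)},\qquad|V_{t,u}|\le Be^{-\lambda(t-u)}.
$$

*Proof.* Iterating $V\succeq\mathcal LV+\Delta I_+$ and using $V_{t,t}\le1$ gives $\sum_nd_n(t)\le1/\Delta$.

For $n\ge1$, the positive semidefinite kernel $\mathcal L^n(I_+)$ has at most $2nK$ nonzero entries per row. It is therefore at most $2nK$ times its diagonal, in the order $\preceq$. Hence $\sum_{n\ge1}n^{-1}\mathcal L^n(I_+)\preceq(2K/\Delta)I_+$. Applying $\mathcal L^j$ yields

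$$
\sum_{n\ge1}\frac{d_{j+n}(t)}{n}\le\frac{2K}{\Delta}\,d_j(t).
$$

Choose $n_0$ with $\sum_{n\le n_0}1/n\ge4K/\Delta$. For each $j$ and $t$, some $1\le n\le n_0$ satisfies $d_{j+n}(t)\le d_j(t)/2$. Every $n\le n_0$ satisfies $d_{j+n}(t)\le(2Kn_0/\Delta)d_j(t)$. This proves the first bound.

Next put $\zeta_n=\sup_{t>nK}\Psi^n(V)_{t,t}$. For $n\ge1$ and $t>nK$, the entry $\Psi^n(X)_{t,t}$ depends only on $X$ in a window of at most $nK$ positive times. In that window $V\preceq nK\,I$, so

$$
\Psi(V)=V-D\preceq\Big(1-\frac{\Delta}{nK}\Big)V .
$$

An inequality $X\preceq\alpha X'$ with $\alpha\le1$ is preserved by $\Psi$, because $\alpha^r\le\alpha$. Thus $\Psi^{n+1}(V)_{t,t}\le(1-\Delta/nK)\Psi^n(V)_{t,t}$, and

$$
\zeta_n\le\prod_{j=1}^{n-1}\Big(1-\frac{\Delta}{jK}\Big)\longrightarrow0 .
$$

To obtain an exponential rate, suppose that the diagonal of $X$ is at most $\zeta$ in the window. By (1) and (4), each of $\Psi$ and $\mathcal L$ multiplies a bound on the diagonal by at most $\beta^2$. Moreover, $\Psi(X)-\mathcal L(X)$ is positive semidefinite with diagonal at most $\beta^4\zeta^2$. Telescoping gives

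$$
\Psi^n(X)_{t,t}\le\mathcal L^n(X)_{t,t}+B_n\zeta^2\le nK\,d_n(t)\,\zeta+B_n\zeta^2 .
$$

For a large fixed $n_1$ it follows that $\zeta_{n+n_1}\le\zeta_n/4+B_{n_1}\zeta_n^2$. Since $\zeta_n\to0$ at a uniform rate, it decays exponentially.

After time $u$ we have $Q^u=\Psi(Q^u)$. So for $t>u+nK$,

$$
Q^u_{t,t}=\Psi^n(Q^u)_{t,t}\le\zeta_n .
$$

The node at time $u$ lies on both branches, so $V_{t,u}=Q^u_{t,u}$. The Cauchy–Schwarz inequality gives the last bound. ∎

## Appendix B: Exponentially long times

### 1. Two random matrix estimates

Write each $W_k$ as a linear combination of independent real Ginibre matrices. Let $\mathsf c_k$ be the same combination of free circular elements. Schultz's theorem [15] gives $\|P(W)\|\to\|P(\mathsf c)\|$ almost surely for each noncommutative polynomial $P$. By compactness, the convergence is uniform over polynomials of bounded degree with bounded coefficients.

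If $P$ is homogeneous of degree $n$ and contains no adjoints, then

$$
\|P(\mathsf c)\|\le(n+1)\,\|P(\mathsf c)\|_2, \tag{7}
$$

where $\|\cdot\|_2$ is the tracial $L^2$ norm. This is a Haagerup inequality; see [16] for a stronger one. To check it, represent each free circular element on Fock space as $l(e)+l(f)^*$, where $l$ denotes creation and all the vectors $e,f$ are orthonormal. Since $l(f)^*l(e)=0$, the polynomial splits into $n+1$ terms with creation operators on the left. The norm of each term is at most the Euclidean norm of the coefficients.

The second estimate concerns sparse vectors. Let $\Pi_S$ project onto a set $S$ of coordinates. For each nonempty word $P=W_{k_1}\cdots W_{k_n}$ and each $\epsilon>0$, there is $\alpha>0$ such that with high probability

$$
\|\Pi_SP\,\Pi_{S'}\|\le\epsilon\qquad\text{whenever }|S|,|S'|\le\alpha N. \tag{8}
$$

Indeed, $\|P\|\le R^n$ with high probability, and $N^{-1}\operatorname{tr}P\to0$ in probability. The law of $P$ is invariant under conjugation by an independent Haar matrix $O\in SO(N)$. For Euclidean unit vectors $y,y'$, the function $O\mapsto Oy\cdot POy'$ is $2\|P\|$-Lipschitz, with mean $(y\cdot y')N^{-1}\operatorname{tr}P$. By concentration on $SO(N)$ [17], it deviates from its mean by $\epsilon/4$ with probability at most $2e^{-\kappa N}$, where $\kappa>0$ does not depend on $\alpha$. A union bound over supports and $1/4$-nets proves (8) for small $\alpha$.

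### 2. Small magnetizations decay

In the quenched system, let $\varrho_n(x)=\max_{n-K<t\le n}\|m_t\|$.

**Lemma 3.** *There are $L_0$ and $\delta>0$ such that with high probability, for all $x$ and all $n\ge0$, the bound $\varrho_n(x)\le\delta$ implies $\varrho_{n+L_0}(x)\le\varrho_n(x)/2$.*

*Proof.* Let $\bar a_t=N^{-1}\sum_ia_1(\mu_{t,i},v_t)\in[0,1]$. For $u\ge1$ define propagators by $U_{t,u}=0$ for $t<u$, $U_{u,u}=I$, and

$$
U_{t,u}=\bar a_t\sum_kW_kU_{t-k,u}\qquad(t>u).
$$

The part of $U_{t,u}$ of degree $j$ vanishes unless $j\ge(t-u)/K$. Two words $\mathsf c_{k_1}\cdots\mathsf c_{k_j}$ and $\mathsf c_{k'_1}\cdots\mathsf c_{k'_j}$ have inner product $\prod_l\beta^2\Gamma_{k_l,k'_l}$. So the squared $L^2$ norm of the degree-$j$ part, evaluated at $\mathsf c$, is $\bar{\mathcal L}^j(I_u)_{t,t}$. Here $\bar{\mathcal L}X=(\bar a\bar a^\top)\circ\mathcal TX$, and $I_u$ has a single entry $1$ at $(u,u)$.

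Since $\bar a\bar a^\top\preceq A^{(1)}$, this squared norm is at most $d_j(t)$. Lemma 2, (7) and Schultz's theorem show that for any fixed $L_0$, with high probability,

$$
\|U_{t,u}\|\le Be^{-\lambda(t-u)}\qquad\text{for all }x\text{ and }0\le t-u\le L_0. \tag{9}
$$

The constants $B,\lambda$ do not depend on $L_0$.

Let $\varrho=\varrho_n(x)\le\delta$ and $n<t\le n+L_0$. Write $o(\varrho)$ for $\varrho$ times a quantity that tends to zero with $\delta$ at fixed $L_0$.

We have $m_{t,i}=f(\mu_{t,i})$, where $f(\mu)=\mathbb E\tanh(\mu+z_t)$ satisfies $f(0)=0$, $0\le f'\le1$ and $|f''|\le1$. Hence $\|m_t\|\le\|\mu_t\|\le R^{L_0}\varrho$. The remainder $r_t=m_t-\bar a_t\mu_t$ satisfies

$$
|r_{t,i}|\le|\mu_{t,i}|\min\{1,\ |\mu_{t,i}|+\|\mu_t\|\}.
$$

The set $S_t=\{i:|\mu_{t,i}|>\sqrt\delta\}$ has at most $R^{2L_0}\delta N$ elements, and

$$
\|r_t-\Pi_{S_t}r_t\|=o(\varrho),\qquad\|\Pi_{S_t}r_t\|\le\|\Pi_{S_t}\mu_t\|. \tag{10}
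$$

Put $\mu^0_t=\sum_{k\ge t-n}W_km_{t-k}$. It has norm at most $R\varrho$ and vanishes for $t>n+K$. Solving the recursion gives

$$
m_t=\sum_{n<u\le t}U_{t,u}(\bar a_u\mu_u^0+r_u),\qquad
\mu_t=\mu_t^0+\sum_k\sum_{n<u<t}W_kU_{t-k,u}(\bar a_u\mu_u^0+r_u). \tag{11}
$$

Each $W_kU_{t-k,u}$ is a combination of boundedly many nonempty words, with coefficients in $[0,1]$. By (8) and (10), the terms containing $r_u$ contribute $o(\varrho)$ to $\Pi_{S_t}\mu_t$. The other terms are controlled by (9). Therefore

$$
\|r_t\|\le Be^{-\lambda(t-n)}\varrho+o(\varrho).
$$

The first identity in (11) now gives $\|m_t\|\le B(t-n)e^{-\lambda(t-n)}\varrho+o(\varrho)$. Choose $L_0$ large, and then $\delta$ small. ∎

### 3. Proof of Theorem 1

Take $\delta$ from Lemma 3. By Lemma 2, choose $n_*\ge K$ such that $Q^u_{t,t}\le\delta^2/4$ whenever $t>u+n_*-K$. Call a context *good* if $\varrho_{n_*}(x)\le\delta$. By Lemma 3, good contexts satisfy $\|m_t\|\le Be^{-\lambda t}$.

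Fix a small $\epsilon'>0$, and then a large $L\ge4K$. We work on the high-probability event where Lemma 3 holds, and where Lemma 1(a) holds with tolerance $\epsilon'$ for the finitely many trees used below.

*The context stays good.* Branch the sequence at a time $u$. Let $\mathcal O_u$ be the event that the two branches have overlap at most $3\delta^2/4$ at each time in $(u+n_*-K,\,u+n_*]$.

Suppose the context at time $u$ is not good, and start the quenched system there. Then $V=0$ between the branches, and $\|m_t\|^2>\delta^2$ at one of these times. By (5), $\mathcal O_u$ has conditional probability at most $1/2$. Consequently

$$
P_x(\text{the context at time }u\text{ is not good})\le2P_x(\mathcal O_u^c).
$$

For $u=0$, Lemma 1(b) and the choice of $n_*$ show that the prompt is good with high probability. For $u=L$ and good $x$, Lemma 1(a) bounds the overlaps by $\|m_t\|^2+Q^L_{t,t}+3\epsilon'\le3\delta^2/4$, except with exponentially small probability. A union bound shows that the contexts at all times $nL\le e^{\kappa N}$ are good, for small $\kappa$.

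*The estimates.* For $t\le3L$, all three claims follow from Lemmas 1(b) and 2 and the Lipschitz continuity of $\mathcal M$.

For $t>3L$, choose $n$ with $2L<t-nL\le3L$, and start the quenched system at time $nL$. Apply Lemma 1(a) to the next $3L$ steps, taking for $y$ each token $s_{t'}$ with $t'\le nL$, and also $s'_t$. Given the couplings and the past, these vectors are independent of the next $3L$ steps. There are $O(e^{2\kappa N})$ applications in total, so with high probability all succeed if $\kappa$ is small.

After time $nL+L$, both $\|m\|$ and $\|\mu\|$ are at most $\epsilon'$. Thus (5) gives $|(s_t,y)|\le2\epsilon'$ for these $y$, and $C^N_{t,t'}=V_{t,t'}+O(\epsilon')$ for $t'>nL$. With Lemma 2, this proves items 2 and 3.

For item 1, suppose first that $t-t'\le L/2$. All times involved then exceed $nL+L$. There $C^N=V+O(\epsilon')$, and setting $\mu=m=0$ in the equation for $V$ changes it by $O(\epsilon')$. Price's theorem gives item 1. If $t-t'>L/2$, item 2 shows that $C^N_{t,t'}$ and $\mathcal M(C^N)_{t,t'}$ are both $O(\epsilon')$. ∎

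### 4. Summarizing the DMFT

Call a positive semidefinite kernel $C$ with unit diagonal an *$\eta$-solution* if

$$
C=\mathcal M(C)+E,\qquad\|E\|\le\eta,
$$

where $E_{t,t'}=0$ unless $t,t'\ge1$.

**Lemma 4.** *Suppose that the prompt is independent of the couplings and that its overlaps converge in probability to $C^0$. For each $0<\eta\le\Delta$ there is $\kappa>0$ such that, with high probability, there is an $\eta$-solution $C$ up to time $e^{\kappa N}$ with prompt block $C^0$ and $\sup_{t,t'}|C_{t,t'}-C^N_{t,t'}|\le\eta$.*

*Proof.* Take $L\ge K$. Let $C$ be the direct sum of $C^0$ and the kernel $C^N_{t,t'}\mathbf 1\{|t-t'|\le L\}$ on positive times. By Theorem 1, its entries are within $\epsilon+Be^{-\lambda L}$ of those of $C^N$.

Suppose that $C\succeq0$ up to time $t-1$, so that $\mathcal M(C)$ is defined up to time $t$. The entries of $E=C-\mathcal M(C)$ are $O(\epsilon+e^{-\lambda L})$, and they vanish at lags above $L+K$. Choosing $L$ large and then $\epsilon$ small makes every absolute row sum at most $\eta$. Since $\mathcal M(C)\succeq C^0\oplus\Delta I$, we obtain $C\succeq0$ up to time $t$. This closes the induction. ∎

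## Appendix C: High temperature

We prove Theorem 2. Let $C,C'$ be the Gram kernels of unit vectors $y_t,y'_t$ in one Hilbert space, with $\sup_t|y_t-y'_t|\le d$. Let $\gamma_1,\dots,\gamma_K$ have Gram matrix $\Gamma$. The vectors $\beta\sum_k\gamma_k\otimes y_{t-k}$ have Gram kernel $\mathcal TC$, and likewise for $C'$. By (1), we obtain jointly Gaussian fields $h,h'$ with covariances $\mathcal TC,\mathcal TC'$ and

$$
\mathbb E(h_t-h'_t)^2\le\beta^2d^2 .
$$

Let $(e_t)$ be orthonormal. Away from the prompt, $\mathcal M(C)$ is the Gram kernel of the vectors

$$
\tanh h_t\ \oplus\ (e_t\otimes\operatorname{sech}h_t)\ \in\ L^2\oplus(\ell^2\otimes L^2).
$$

The curve $h\mapsto(\tanh h,\operatorname{sech}h)$ has speed $\operatorname{sech}h\le1$. So $\mathcal M(C)$ and $\mathcal M(C')$ have representations at distance at most $\beta d$. Starting from $d=2$ gives

$$
|\mathcal M^n(C)_{t,t'}-\mathcal M^n(C')_{t,t'}|\le4\beta^n.
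$$

This holds everywhere on $\mathbb Z$, and for $t,t'>nK$ in the presence of a prompt.

On $\mathbb Z$, the translation-invariant kernels $\mathcal M^n(I)$ therefore converge to the unique fixed point $c$. Apply Theorem 1 with tolerance $\epsilon'$. Since $\mathcal M$ is Lipschitz, the entries of $C^N-\mathcal M^n(C^N)$ are at most $B_n\epsilon'$ in absolute value. Hence $|C^N_{t,t'}-c_{t-t'}|\le4\beta^n+B_n\epsilon'$ for $t,t'>nK$. Choose $n$, and then $\epsilon'$. ∎

## Appendix D: Coexisting rhythms

We prove Theorem 3. It suffices to treat small $\epsilon$. Fix $p=p_j$, and let $C$ be an $\eta$-solution with $\eta\le\Delta$ and prompt block $\mathbf 1\{p\mid t-t'\}$. We establish the required bounds for $C$ at all times, and then apply Lemma 4.

### 1. Properties of the filter

Write $\hat f(\theta)=\sum_\tau f(\tau)e^{i\tau\theta}$. We have $G\ge0$ and $0\le\hat G\le1$, with $\hat G$ supported in $|\theta|\le1/\Lambda$. Also

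$$
\hat g_p(\theta)=\sum_{a=0}^{p-1}\hat G(\theta-2\pi a/p).
$$

For any two of the periods $p_l,p_{l'}$, the translates of $\hat G$ by distinct multiples of $2\pi/(p_lp_{l'})$ have disjoint supports. By coprimality, two combs share only the tooth at zero, which (2) counts once. Thus $0\le\hat g\le1$ and $0\preceq\Gamma\preceq I/K$, which gives (1). Moreover $\sum_\tau|g(\tau)|\le2M$.

Near zero, $\hat g_p=\hat G$. So $g_p$ is a symmetric probability distribution on $p\mathbb Z$ with variance $|\psi''(0)|\Lambda^2$.

Split $g=g_p+b$, and split $\mathcal T=\mathcal T_0+\mathcal T_1$ accordingly. Both parts preserve positivity, since $\hat g_p,\hat b\ge0$. Call a kernel *$p$-supported* if it vanishes whenever $p\nmid t-t'$. The map $\mathcal T_0$ preserves this property.

If $X\succeq0$ is $p$-supported with diagonal at most one, then

$$
(\mathcal T_1X)_{t,t}\le\beta^2M/p. \tag{12}
$$

Indeed, in this entry we may replace $b$ by $b\,\mathbf 1_{p\mathbb Z}$, whose transform is $p^{-1}\sum_a\hat b(\theta-2\pi a/p)$. For each $l\ne j$, the $p$ shifts of the $l$th comb are disjoint by coprimality. So this transform is at most $M/p$.

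### 2. Splitting the two-point function

Put $\Sigma=\mathcal TC$ and $v_t=\Sigma_{t,t}$, and define

$$
\mathcal F(S)_{t,t'}=\sum_{r\ \mathrm{odd}}a_r(0,v_t)a_r(0,v_{t'})S_{t,t'}^r .
$$

On positive times, $C=\mathcal F(\Sigma)+D+E$, with $D$ diagonal and $D\succeq\Delta I$.

We split $C=X+Y$ recursively. Let $Y_{t,t'}=0$ if $t$ or $t'$ is a prompt time. On positive times set

$$
S=\mathcal T_1X+\mathcal TY,\qquad Y=\mathcal F(S)+E+\eta I,\qquad X=\mathcal F(\Sigma)-\mathcal F(S)+D-\eta I .
$$

By induction on time, $X,Y\succeq0$ and $X$ is $p$-supported. Indeed, $S\succeq0$, and $\Sigma-S=\mathcal T_0X$ is positive semidefinite and $p$-supported. Schur's theorem then gives the claim at the next time. We also have

$$
0\preceq\mathcal T_1C\preceq S. \tag{13}
$$

All correlations outside the rhythm lie in $Y$, so we must keep $Y$ small.

### 3. Introducing order parameters

We measure the strength of the rhythm against slowly varying test functions, in the spirit of Kaplan's method for semilinear parabolic equations [18].

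Let $\varphi(x)=(1-x^2)_+^2$. For $0<\delta\le1/2$, let $\chi_\delta$ be the probability distribution on $p\mathbb Z$ proportional to $\varphi(\delta\tau/\Lambda)$. With $A=100|\psi''(0)|$, we have

$$
\chi_\delta*g_p\ge(1-A\delta^2)\chi_\delta,\qquad\chi_\delta\{|\tau|\le\Lambda/2\}\ge\delta/2 . \tag{14}
$$

The first bound follows by averaging, over $g_p$, the inequality

$$
\tfrac12[\varphi(x+y)+\varphi(x-y)]\ge(1-100y^2)\varphi(x).
$$

This inequality is trivial for $|y|\ge0.1$. For $|y|<0.1$, use convexity of $\varphi$ when $|x|\ge0.7$, and use $\varphi(x)\ge1/4$ and $\varphi''\ge-4$ otherwise.

For the second bound, at least $\Lambda/p-1$ points of $p\mathbb Z$ satisfy $|\tau|\le\Lambda/2$. Each has weight at least $(15/16)^2$, the total weight is at most $16\Lambda/(15\delta p)+1$, and $\Lambda/p\ge4$.

We use two values $\delta_1\le\delta_0$, chosen below. Write $\chi^i=\chi_{\delta_i}$ and $\tau_*=\lceil\Lambda/\delta_1\rceil$. For $t\ge1$ define

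$$
c_t(\tau)=\frac1K\sum_{\substack{1\le k,k'\le K\\k-k'=\tau}}C_{t-k,t-k'},\qquad f_t=g_p*c_t,\qquad Z_t=v_t/\beta^2 .
$$

Thus $c_t$ is the autocorrelation of the current context, and $\hat c_t\ge0$. Hence $f_t$ is positive definite, and

$$
|f_t(\tau)|\le f_t(0)=Z_t-\beta^{-2}(\mathcal T_1C)_{t,t}\le Z_t .
$$

The strength of the rhythm in the tokens and in the fields is measured by

$$
\phi^i_t=\sum_\tau\chi^i(\tau)\,C_{t,t-|\tau|},\qquad\Phi^i_t=\sum_\tau\chi^i(\tau)f_t(\tau)\le Z_t .
$$

Call $t$ *regular* if $1-K+\tau_*\le t\le0$ or $t>\tau_*$. We use $\phi_t^i$ only at regular times.

Let $w_r(v)=a_r(0,v)^2v^r$, so that $\sum_rw_r(v)\le1$. The function $w_1(v)=(\mathbb E[\xi\tanh(\sqrt v\,\xi)])^2$ is increasing, and $w_1(v)/v\to1$ as $v\to0$. Also

$$
w_3(v)=\frac v6\Big(\mathbb E\big[(\xi^2-1)\operatorname{sech}^2(\sqrt v\,\xi)\big]\Big)^2>0\qquad(v>0),
$$

because $\operatorname{sech}^2(\sqrt v\,\xi)$ is strictly decreasing in $\xi^2$. As $v\to\infty$, $w_3(v)$ tends to $1/(3\pi)$, its value for the sign function.

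The part of $\phi_t^1$ supplied by linear gain is

$$
\ell_t=w_1(v_t)\,\Phi_t^1/Z_t\qquad(t\ge1).
$$

On the prompt we set $\ell_t=1/2$. Write $\bar\ell_t=K^{-1}\sum_{k=1}^K\ell_{t-k}$.

### 4. Choosing the constants

Since $\beta_0>1$, we can choose $\delta_0\le1/2$ and $v_*>0$ such that $A\delta_0^2\le1/4$ and

$$
\beta_0(1-A\delta_0^2)\,w_1(v)/v\ge1\qquad(0<v\le v_*). \tag{15}
$$

Then set

$$
\phi_*=\frac{w_1(v_*)\delta_0}{4},\qquad\omega=\inf_{v\ge\phi_*/2}\min\{w_1(v),w_3(v)\}>0,
$$

$$
\delta_1=\min\Big\{\delta_0,\frac{\omega}{75A}\Big\},\qquad\gamma=\frac{\omega\delta_1}{25},\qquad\ell_*=\frac{\omega\delta_1}{3}.
$$

These depend only on $\beta_0$, and $A\delta_1^2\le\gamma/3$. The filter thus costs a term of order $\delta_1^2$, while the cubic nonlinearity will supply a term of order $\delta_1$.

Below, $O(\epsilon)$ hides constants that depend only on $\beta_0$, and $\epsilon$ is small in terms of $\beta_0$. We take $\eta\le\epsilon^3$. A large enough constant $B$ in the theorem ensures that

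$$
M/p\le\gamma^2\epsilon\,\ell_*,\qquad M\tau_*/K\le\epsilon. \tag{16}
$$

### 5. The invariant inequalities

We prove the following for all times $u,u'$:

$$
\begin{aligned}
&\text{(H1)}\quad\ell_*\le\ell_u\le1;\\
&\text{(H2)}\quad Y_{u,u}\le(1+\gamma)\gamma\epsilon\,\ell_u;\\
&\text{(H3)}\quad C_{u,u'}\ge-(1+\gamma)\epsilon\sqrt{\ell_u\ell_{u'}};\\
&\text{(H4)}\quad\phi_u^0\ge\phi_*\ \text{ and }\ \phi_u^1\ge(1+4\gamma)\ell_u\quad\text{if }u\text{ is regular.}
\end{aligned}
$$

They hold on the prompt, where $Y=0$, $C\ge0$ and $\phi^i=1$. Assume them at all times before $t\ge1$. The bounds (17)–(20) below use only these hypotheses, so they also hold at all earlier positive times.

*Step 1: the rhythm passes to the field.* We have $\Phi^i_t=\sum_\tau(\chi^i*g_p)(\tau)c_t(\tau)$. By (H1) and (H3), $c_t\ge-2\epsilon$. So (14) gives

$$
\Phi^i_t\ge(1-A\delta_i^2)\sum_\tau\chi^i(\tau)c_t(\tau)-2\epsilon .
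$$

Up to $O(\tau_*/K)$, the last sum equals $K^{-1}$ times the sum of $\phi_u^i$ over regular $u\in[t-K,t-1]$. Now use (H1), (H4), (16) and $(1-\gamma/3)(1+4\gamma)\ge1+7\gamma/2$. For small $\epsilon$ we obtain

$$
Z_t\ge\Phi_t^0\ge(1-A\delta_0^2)\phi_*-O(\epsilon)\ge\phi_*/2,\qquad\Phi_t^1\ge(1+3\gamma)\bar\ell_t . \tag{17}
$$

In particular $v_t\ge\phi_*/2$, so $w_1(v_t)\ge\omega$ and $w_3(v_t)\ge\omega$.

*Step 2: the rival rhythms stay weak.* By (12), $\Gamma\preceq I/K$, (H2), (16) and (17),

$$
\beta^{-2}S_{t,t}\le M/p+(1+\gamma)\gamma\epsilon\,\bar\ell_t\le\gamma\epsilon\,\Phi_t^1 . \tag{18}
$$

With (13), this gives $f_t(0)\ge(1-\gamma\epsilon)Z_t$.

If $p\mid\tau$ and $|\tau|\le\Lambda/2$, then $\cos(\tau\theta)\ge\cos(1/2)$ on the support of $\hat g_p$. Therefore $f_t(\tau)\ge0.8Z_t$ at these lags. At all lags $f_t\ge-2\epsilon$. By (14) and (17),

$$
\delta_i/3\le\Phi^i_t/Z_t\le1. \tag{19}
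$$

This proves (H1) at time $t$. Since $E$ has zero diagonal, (18) gives

$$
Y_{t,t}=\sum_{r\ \mathrm{odd}}w_r(v_t)\,(S_{t,t}/v_t)^r+\eta\le\gamma\epsilon\,\ell_t+2\epsilon^3 .
$$

This proves (H2).

*Step 3: negative correlations stay small.* Let $1\le t'<t$. The Toeplitz matrix of $g_p$ has nonnegative entries and norm at most one. So (H3) implies

$$
\beta^{-2}(\mathcal T_0C)_{t,t'}\ge-(1+\gamma)\epsilon\sqrt{\bar\ell_t\bar\ell_{t'}} .
$$

By (13) and (18), $\beta^{-2}|(\mathcal T_1C)_{t,t'}|\le\gamma\epsilon\sqrt{\Phi^1_t\Phi^1_{t'}}$. Combine these bounds with (17) and $(1+\gamma)/(1+3\gamma)\le1-\gamma$. The correlation coefficient $\rho_{t,t'}=\Sigma_{t,t'}/\sqrt{v_tv_{t'}}$ then satisfies

$$
\rho_{t,t'}\ge-\epsilon\sqrt{\frac{\Phi_t^1\Phi_{t'}^1}{Z_tZ_{t'}}}\ge-\epsilon. \tag{20}
$$

At fixed variances, $\mathbb E[\tanh h_t\tanh h_{t'}]$ increases with $\rho_{t,t'}$, by Price's theorem. In its expansion (3), the linear coefficient is $\sqrt{w_1(v_t)w_1(v_{t'})}$. The other coefficients have absolute sum at most one. Therefore

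$$
C_{t,t'}\ge-\epsilon\sqrt{\ell_t\ell_{t'}}-2\epsilon^3 .
$$

This proves (H3), since the cases $t'\le0$ and $t'=t$ are trivial.

*Step 4: the nonlinearity restores the rhythm.* Let $p\mid\tau$, $0\le\tau\le\tau_*$ and $\tau<t$. Shifting a context window by $\tau$ changes $O(\tau)$ rows and columns in the sums that define $\mathcal T$. By (16),

$$
Z_{t-\tau}=Z_t+O(\epsilon),\qquad\beta^{-2}(\mathcal T_0C)_{t,t-\tau}=f_t(\tau)+O(\epsilon).
$$

Together with (13), (17) and (18), this gives $\rho:=\rho_{t,t-\tau}=f_t(\tau)/Z_t+O(\epsilon)$.

We have $|\tanh(\sqrt v\,\xi)-\tanh(\sqrt{v'}\,\xi)|\le|\log(v/v')|$. So replacing $v_{t-\tau}$ by $v_t$ at fixed $\rho$ costs $O(\epsilon)$, uniformly in $\beta$. By (3) and (20),

$$
C_{t,t-\tau}\ge w_1(v_t)\rho+w_3(v_t)\rho_+^3-O(\epsilon).
$$

When $\tau\le\Lambda/2$, Step 2 gives $\rho\ge3/4$. Hence

$$
C_{t,t-\tau}\ge w_1(v_t)\frac{f_t(\tau)}{Z_t}+0.4\,\omega\,\mathbf 1\{\tau\le\Lambda/2\}-O(\epsilon). \tag{21}
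$$

For regular $t$, summing against $\chi^i$ and using (14) yields

$$
\phi_t^i\ge w_1(v_t)\frac{\Phi_t^i}{Z_t}+\frac{\omega\delta_i}{5}-O(\epsilon).
$$

For $i=1$ this reads $\phi_t^1\ge\ell_t+5\gamma-O(\epsilon)\ge(1+4\gamma)\ell_t$. For $i=0$ there are two cases.

- If $v_t\le v_*$, use $w_1(v_t)/Z_t=\beta^2w_1(v_t)/v_t$. Then (15) and (17) give $\phi_t^0\ge\beta_0\phi_*-O(\epsilon)$.
- If $v_t>v_*$, then (19) gives $\phi_t^0\ge w_1(v_*)\delta_0/3-O(\epsilon)=4\phi_*/3-O(\epsilon)$.

In both cases $\phi_t^0\ge\phi_*$. This proves (H4) and completes the induction.

### 6. Summarizing the construction

If $p\nmid t-t'$, then $|C_{t,t'}|=|Y_{t,t'}|\le\epsilon/2$, by (H1), (H2) and $Y\succeq0$. Taking $\tau=p$ in (21) gives $C_{t,t-p}\ge\omega$ for all $t>p$. Lemma 4 transfers both bounds to $C^N$. After a decrease of $\kappa$, this proves Theorem 3(a) with $c_*=\omega/2$.

For (b), consider triples $(X,Y,\ell)$ of two translation-invariant positive semidefinite kernels on $\mathbb Z$ and a number. Require that $X$ is $p$-supported and that $C=X+Y$ has unit diagonal. Require also (H1)–(H4), with $\ell_u=\ell$ and every time regular.

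These triples form a convex set that is compact under pointwise convergence. It contains $(\mathbf 1\{p\mid t-t'\},0,1/2)$. With $E=0$ and $\eta=0$, the update formulas for $X$, $Y$ and $\ell$ define a continuous map on this set. Steps 1–4 use (H1)–(H4) only for the input of the update, so the map sends the set into itself.

The Schauder–Tychonoff theorem gives a fixed point. Its kernel $X+Y$ is a stationary solution of the DMFT, and it satisfies the same two bounds. ∎
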